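\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\FF{\mathcal{F}}
\def\KK{\mathcal{K}}
\def\CC{\mathcal{C}}
\def\WW{\mathcal{W}}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\d}{{\,\rm d}}
\allowdisplaybreaks

\title{The Exact Failure Exponent of Stochastic Gradient Methods for Wide Two-Layer Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The guarantee of Jin and Wu for training two-layer physics-informed neural networks by stochastic gradient descent (SGD) or flow (SGF) requires a width of order $\delta^{-2}$, where $\delta$ bounds the probability that sampling noise drives the parameters away from their initialization. We determine the true dependence. For general activations, sampling points and batch schemes, and every stable step size $\eta$, this probability is $m^{-\kappa/2+o(1)}$ at width $m$, where $\kappa$ is the positive zero of a moment Lyapunov exponent. Hence width $\delta^{-1}$ suffices whenever $\eta$ is mean-square stable. The exponent $1$ is optimal: we construct a Poisson problem on which SGD, with a mean-square stable step size, diverges with probability at least $m^{-1-\varepsilon}$. For SGF we prove $\kappa=\kappa_0/\eta+O(1)$ with an explicit constant $\kappa_0$. Thus the flow needs a width polynomial in $1/\delta$ however small $\eta$ is, whereas SGD with a small step size does not.
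\end{abstract}

\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{Raissi} approximate the solution of a partial differential equation by minimizing its residuals at finitely many points. The loss is nonconvex, and its minimization is mostly studied through the neural tangent kernel \cite{Jacot,Du}: the neurons of a wide network move little, so the residuals follow an almost linear system. Gao, Gu and Ng \cite{GGN} carried out such an analysis for PINNs trained by gradient descent; see \cite{Gao} for a recent treatment of Adam.

Jin and Wu \cite{JW} analyzed stochastic gradient descent (SGD) and its diffusion model, stochastic gradient flow (SGF), for the Poisson equation. Their Theorems 3.1 and 4.1 give exponential decay of the expected loss on the event that no neuron ever leaves a neighborhood of its initial value. For this event to have probability $1-\delta$ (their $1-\wt\delta$), they require a width $m\gtrsim\delta^{-2}$, and for SGF also a step size $\eta\lesssim\delta^2$. They attribute the additional neurons to the stochasticity of the algorithm. A polynomial dependence on $1/\delta$ also appears in the regression result of Liu et al \cite{Liu}. These conditions are only sufficient. They do not say which power of $1/\delta$ is needed, or whether training actually fails on the exceptional event.

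The closest earlier work is by Gess and Heydecker \cite{GH}. They study SGD with batch size one for a univariate network with zero labels and linear activation, or ReLU activation with a special initialization. The kernel then reduces to one or two scalars. They show that large loss spikes have probability $m^{-\vartheta/2+o(1)}$, where $\vartheta$ is the Cram\'er exponent of a scalar random walk, and that these spikes reduce the curvature. The idea that rare multiplicative growth ends lazy training at a polynomial rate is theirs. Power laws for random matrix products go back to Kesten \cite{Kesten}, and Baxendale and Stroock \cite{BS} related moment Lyapunov exponents \cite{Arnold} to hitting probabilities of nondegenerate stochastic flows. For SGD, related ideas describe heavy-tailed stationary laws \cite{GSZ,HM}, approximate escape rates \cite{Mori} and the stability of minima \cite{MY,CE}. Galli, Parletta and Paudice \cite{GPP} prove a lower bound of a different kind, on the convergence rate attainable at high confidence.

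In this work we answer both questions for SGD, and the first for SGF. First, we find the exact exponent of the exit probability for the full nonlinear PINN. The residuals are driven by noncommuting matrices, and we assume neither irreducibility nor invertibility of these matrices. We use instead that their products have the same law as their transposes. Second, we compute the exponent for SGF up to a bounded additive term, which makes the roles of the step size and batch size explicit. Third, we construct an instance in which SGD diverges with the same exponent, although its linearization is mean-square stable. In particular, $\delta^{-2}$ can be improved to $\delta^{-1}$ for all mean-square stable step sizes, and no further.

Section \ref{sec:pre} describes the setting. Sections \ref{sec:sgd} and \ref{sec:sgf} treat SGD and SGF, Section \ref{sec:ex} gives the divergent example, and Section \ref{sec:concl} discusses limitations. All proofs are collected in the appendices. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Unless stated otherwise, the problem, activation, batch law and step size are fixed while $m\to\infty$. Constants $c,C>0$ may depend on them and on moment orders, but not on $m$, the time or the radius $\rho$ below.

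\section{Preliminary}\label{sec:pre}

\subsection{Physics informed neural networks}
Consider $\Delta u=f$ in $\Omega\subset\R^d$ with $u=g$ on $\partial\Omega$. Fix $n=n_1+n_2$ points $x_i$ with $|x_i|\le1$, of which $n_1$ lie in $\Omega$ and $n_2$ on $\partial\Omega$, and let $\wt x=(x,1)$. A neuron is $z=(v,a)$ with $v=(w,b)\in\R^d\times\R$ and $a\in\R$. The network with parameters $\theta=(z_k)_{k\le m}$ is $m^{-1/2}\sum_ka_k\sigma(v_k\cdot\wt x)$. Given a boundary weight $\gamma>0$, put
\[
(\varphi_i(v),F_i,\mu_i)=\begin{cases}(|w|^2\sigma''(v\cdot\wt x_i),\ f(x_i),\ 1/n_1),&x_i\in\Omega,\\ (\sigma(v\cdot\wt x_i),\ g(x_i),\ \gamma/n_2),&x_i\in\partial\Omega,\end{cases}
\qquad \psi_i(z)=a\varphi_i(v).
\]
The residuals and the loss are
\[
r_i(\theta)=\sqrt{\mu_i}\Big(\frac1{\sqrt m}\sum_{k=1}^m\psi_i(z_k)-F_i\Big),\qquad L(\theta)=\tfrac12|r(\theta)|^2 .
\]
Let $D(\theta)$ be the matrix with columns $\nabla r_i(\theta)$. The following hypotheses are those of \cite{JW}, except that we need only one of their two Gram matrices to be positive definite.

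\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The variables $v_k(0)\sim\mathcal N(0,I_{d+1})$ and $a_k(0)\sim\mathrm{Unif}\{-1,1\}$ are independent.
\item[(ii)] $\sigma\in C^3$, and the Lipschitz constant of $\sigma'''$ on $[-s,s]$ grows at most polynomially in $s$. For SGF, also $\sigma\in C^4$.
\item[(iii)] The matrix $G_a=(\sqrt{\mu_i\mu_j}\,\E\varphi_i(v)\varphi_j(v))_{ij}$, with $v\sim\mathcal N(0,I_{d+1})$, is positive definite.
\end{itemize}
\end{assumption}

This assumption is in force throughout. The infinite-width Gram matrix $G$, the mean of $D(\theta_0)^\top D(\theta_0)$, satisfies $G\succeq G_a\succ0$.

A batch is a random vector $\xi\in[0,\infty)^n$ with finitely many values and $\E\xi_i=1$. Its loss is $\wt L=\frac12\sum_i\xi_ir_i^2$. For example, if $I$ interior and $J$ boundary points are drawn uniformly with replacement, then $\xi_i$ is the multiplicity of $x_i$ times $n_1/I$ or $n_2/J$. With i.i.d.\ copies $\Xi_t$ of $\Xi=\operatorname{diag}(\xi)$, the two algorithms are
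\begin{align*}
\mathrm{SGD}:&\quad \theta_{t+1}=\theta_t-\eta D(\theta_t)\Xi_tr(\theta_t),\\
\mathrm{SGF}:&\quad \d\theta_t=-\nabla L(\theta_t)\d t+\sqrt\eta\,\operatorname{Cov}(\nabla\wt L(\theta_t))^{1/2}\d W_t;
\end{align*}
see \cite{LTE} for the derivation of the latter. We write $L(t)=L(\theta_t)$, let $(\FF_t)$ be the filtration of the algorithm, and define the exit time
\[
S_\rho=\inf\{t:\max_k|z_k(t)-z_k(0)|>\rho\}.
\]

For events concerning the training, $\P$ and $\E$ are conditional on the initialization. For such a probability $P_m$, the statement $P_m=m^{-s+o(1)}$ means that $\log P_m/\log m\to-s$ in probability over the initialization. We allow $s=\infty$, and read inequalities in the same way.

\subsection{The idea of the analysis}
Let $y_t=G^{-1/2}r(\theta_t)$. Freezing the Gram matrix at $G$ turns SGD into
\begin{equation}\label{eq:lin}
y_{t+1}=A_ty_t,\qquad A_t=I-\eta H_t,\qquad H_t=G^{1/2}\Xi_tG^{1/2}.
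\end{equation}
Let $\Pi_{s,t}=A_{t-1}\cdots A_s$ and $\Pi_t=\Pi_{0,t}$. For SGF, $\Pi_{s,t}$ denotes the propagator of the linear equation \eqref{eq:linsde} below. In both cases the following holds:
\begin{equation}\label{eq:sym}
\text{the }\Pi_{j,j+1}\text{ are i.i.d.,}\qquad \sup_{t\le1}\|\Pi_t\|\text{ has all moments,}\qquad \Pi_1^\top\text{ has the law of }\Pi_1 .
\end{equation}
A time denoted by $j$ is always an integer. Define
\[
\Lambda(p)=\lim_{j\to\infty}\frac1j\log\E\|\Pi_j\|^p,\qquad \kappa=\sup\{p>0:\Lambda(p)<0\},\qquad \sup\emptyset=0 .
\]
The limit exists by submultiplicativity. By H\"older's inequality, $\Lambda$ is convex and $\Lambda(p)/p$ is nondecreasing. We call $\eta$ \emph{stable} if $\kappa>0$; then $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(\kappa,\infty)$. We call $\eta$ \emph{mean-square stable} if $\Lambda(2)<0$. This is equivalent to $\kappa>2$, since $\E\|\Pi_j\|^p$ is continuous in $p$.

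The neurons move appreciably only when the residual approaches size $\sqrt m$. The linear system reaches size $N$ with probability about $N^{-\kappa}$, which suggests the exponent $\kappa/2$.

\begin{theorem}[informal statements]
For a stable step size, SGD and SGF leave the vicinity of the initialization with probability $m^{-\kappa/2+o(1)}$. For small $\eta$, SGD has $\kappa=\infty$, while SGF has $\kappa=\kappa_0/\eta+O(1)$. There are instances with $\kappa>2$ arbitrarily close to $2$ on which SGD diverges with probability $m^{-\kappa/2+o(1)}$.
\end{theorem}

\begin{remark}
The step size condition printed in \cite[Theorem 3.1]{JW} admits any fixed $\eta$ once $m$ is large. It must be supplemented by a stability condition, because the bound $(1-\eta\lambda_\theta/2)^tL(0)$ asserted there is negative at $t=1$ when $\eta>2/\lambda_\theta$. Mean-square stability is the natural choice, since it says exactly that the expected loss of the linearization decays exponentially.
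\end{remark}

The linear input is a tail bound of Kesten type which uses only \eqref{eq:sym}.

\begin{lemma}\label{lem:tail}
If $0<\kappa<p<\infty$, then $\P(\sup_j\|\Pi_j\|>N)\ge N^{-p}$ for all sufficiently large $N$.
\end{lemma}

\subsection{Static randomness}
Let $R_k=|z_k(0)|\ge1$.

\begin{lemma}\label{lem:init}
With probability tending to one over the initialization,
\begin{equation}\label{eq:init}
\max_kR_k\le\log m,\qquad \frac1m\sum_ke^{R_k}\le C,\qquad |r(\theta_0)|\le\log m,\qquad \|D(\theta_0)^\top D(\theta_0)-G\|\le m^{-1/4}.
\end{equation}
If $0<\kappa<p<\infty$ and $\alpha>0$ are fixed, then also with probability tending to one,
\begin{equation}\label{eq:initlin}
\P\big(\sup_j|\Pi_jy_0|>4m^\alpha\big)\ge m^{-p\alpha}.
\end{equation}
\end{lemma}

From now on we assume that \eqref{eq:init} holds and that $m$ is large.

\section{Failure Analysis of SGD}\label{sec:sgd}

We first compare the network with its linearization over a bounded time interval.

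\begin{lemma}\label{lem:local}
Let $m^{-1/4}\le\rho\le1$. Then $|y_t|\le C\rho\sqrt m$ for $t<S_\rho$. For all $p>0$ and $T\in\mathbb N$, on the event $\{j<S_\rho\}$,
\[
\E\Big[\sup_{j\le t\le j+T,\ t<S_\rho}|y_t-\Pi_{j,t}y_j|^p\,\Big|\,\FF_j\Big]\le C_{p,T}\,\rho^p|y_j|^p .
\]
\end{lemma}

For moments of order below $\kappa$, the comparison extends to all times.

\begin{lemma}\label{lem:upper}
Let $0<p<\kappa$. There is $\rho(p)>0$ such that, for $m^{-1/4}\le\rho\le\rho(p)$, the variables $X_j=\sup\{|y_t|:j\le t\le j+1,\ t<S_\rho\}$ and $Y=\sum_jX_j$ satisfy
\begin{equation}\label{eq:decay}
\E X_j^p\le Ce^{-cj}|y_0|^p,\qquad \E Y^p\le C|y_0|^p,\qquad \E\sup_{j<S_\rho}|y_j-\Pi_jy_0|^p\le C\rho^p|y_0|^p.
\end{equation}
Moreover,
\begin{equation}\label{eq:exit}
\P(S_\rho<\infty)\le m^{o(1)}(\rho\sqrt m)^{-p}.
\end{equation}
\end{lemma}

The factor $\rho^p$ in \eqref{eq:decay} is the key to the lower bound. It makes a large linearization error less likely than a large excursion of the linear system itself. To continue such an excursion we also need to know its direction. Let $V_0$ be the subspace of those $y$ for which $\sup_j|\Pi_jy|$ is essentially bounded, let $P$ be the orthogonal projection onto $V_0^\perp$, and put $\KK=\{y\ne0:|Py|\ge|y|/2\}$.

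\begin{lemma}\label{lem:amp}
Let $0<\kappa<\infty$, $0<\alpha<\frac12$ and $\beta=\frac13(\frac12-\alpha)$. With probability at least $m^{-\kappa\alpha-o(1)}$, there is $j<S_{m^{-\beta}}$ with $y_j\in\KK$ and $|y_j|\ge m^\alpha$.
\end{lemma}

\begin{lemma}\label{lem:double}
There are $\rho_0,q\in(0,1)$ and $T\in\mathbb N$ such that the following holds for $m^{-1/4}\le\rho\le\rho_0$. On $\{j<S_\rho,\ y_j\in\KK\}$, with probability at least $q$ given $\FF_j$, either $S_\rho\le j+T$, or some integer $j'\in(j,j+T]$ has $y_{j'}\in\KK$ and $|y_{j'}|\ge2|y_j|$.
\end{lemma}

These lemmas give the first main result.

\begin{theorem}\label{thm:sgd}
Let $\eta$ be stable, so that $\kappa\in(0,\infty]$. For all radii $\rho_m\le\rho_0$ with $\rho_m=m^{-o(1)}$, and all $\alpha\in(0,\frac12)$,
\[
\P(S_{\rho_m}<\infty)=m^{-\kappa/2+o(1)},\qquad \P\big(\sup_tL(t)\ge m^{2\alpha}\big)=m^{-\kappa\alpha+o(1)} .
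\]
Outside an event of probability at most $m^{-\kappa/2+o(1)}$, the loss tends to zero exponentially.
\end{theorem}

\begin{remark}
The width needed for exit probability $\delta$ is therefore $\delta^{-2/\kappa+o(1)}$. If $\eta$ is mean-square stable, then $m=\delta^{-1}$ suffices for small $\delta$, and \eqref{eq:decay} gives $\E[L(t)\mathbf 1_{S_\rho=\infty}]\le Ce^{-ct}L(0)$ for $m^{-1/4}\le\rho\le\rho(2)$. The stopping time of \cite{JW} lies between $S_{\min(R_w,R_a)}$ and $S_{R_w+R_a}$, where their radii $R_w,R_a=m^{-o(1)}$ are specified up to a constant factor. So our upper bound applies to it, and our lower bound applies once $R_w+R_a\le\rho_0$.
\end{remark}

The next lemma locates $\kappa$. Let $A,H$ be copies of $A_t,H_t$, and let $\eta_*=2/\max_\xi\|H\|$, with the maximum over the possible batches.

\begin{lemma}\label{lem:kappa}
For $p>1$,
\begin{equation}\label{eq:sandwich}
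\max_{|y|=1}\E|y^\top Ay|^p\le e^{\Lambda(p)}\le\max_{|y|=1}\E|Ay|^p .
\end{equation}
We have $\kappa=\infty$ if $\eta<\eta_*$, and $\kappa<\infty$ if $\eta>\eta_*$. If $\eta\sum_iG_{ii}\E\xi_i^2<2$, then $\kappa>2$.
\end{lemma}

\begin{remark}
The regime $2<\kappa<\infty$ occurs for every admissible activation and set of points with $n_1,n_2\ge2$. Sample uniformly with replacement. By convexity the worst batch repeats one interior and one boundary point, so $\eta_*$ does not depend on the batch sizes. Also $\eta_*<2/\|G\|$. Otherwise, as $\E H=G$, a top eigenvector $y$ of $G$ would satisfy $Hy=\|G\|y$, hence $\Xi y=y$, for every batch, although each $\xi_i$ can vanish. Since $\E A^2\to(I-\eta G)^2$ as the batch sizes grow, each $\eta\in(\eta_*,2/\|G\|)$ has $2<\kappa<\infty$ for large batches.
\end{remark}

\section{Continuous Time Model}\label{sec:sgf}

Assume that $\xi$ is not constant. Write $\operatorname{Cov}(\xi)=\sum_{l=1}^n\zeta_l\zeta_l^\top$ and $\Gamma_l=\operatorname{diag}(\zeta_l)$. Then SGF has the same generator as
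\begin{equation}\label{eq:sde}
\d\theta=-Dr\d t+\sqrt\eta\sum_lD\Gamma_lr\d W^l .
\end{equation}
The coefficients of \eqref{eq:sde} are locally Lipschitz, so the two processes have the same law up to their blow-up time. We work with \eqref{eq:sde}. Its linearization is
\begin{equation}\label{eq:linsde}
\d y=-Gy\d t+\sqrt\eta\sum_lB_ly\d W^l,\qquad B_l=G^{1/2}\Gamma_lG^{1/2}.
\end{equation}

\begin{lemma}\label{lem:sgf}
Property \eqref{eq:sym} and Lemmas \ref{lem:local}--\ref{lem:double} hold for SGF.
\end{lemma}

The exponent is governed by the variance of the mini-batch loss, which is discussed in \cite[Remark 3.1]{JW} but does not enter their estimates. With $\circ$ denoting the entrywise product, let
\[
\kappa_0=\min_{r\in\R^n\setminus\{0\}}\frac{2|r|^2\;r^\top G^{-1}r}{\operatorname{Var}\big(\sum_i\xi_ir_i^2\big)}\in(0,\infty),\qquad \nu=\|\operatorname{Cov}(\xi)\circ G\| .
\]

\begin{theorem}\label{thm:sgf}
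Theorem \ref{thm:sgd} holds for SGF. Every $\eta<2/\nu$ is mean-square stable, and satisfies
\[
\frac{\kappa_0}\eta+2-\frac{\kappa_0\nu}2\le\kappa\le\frac{\kappa_0}\eta+1 .
\]
\end{theorem}

\begin{remark}
When sampling with replacement, multiplying both batch sizes by $b$ divides $\operatorname{Cov}(\xi)$ by $b$. This multiplies $\kappa_0$ by $b$ and leaves $\kappa_0\nu$ unchanged. So the exponent is proportional to the ratio of batch size to step size, up to a uniformly bounded term. The condition $\eta\lesssim\delta^2$ of \cite{JW} is unnecessary, but at every fixed $\eta<2/\nu$ the width must be a positive power of $1/\delta$. In contrast, SGD with $\eta<\eta_*$ exits with superpolynomially small probability. For such step sizes the diffusion overestimates the exit probability of the algorithm it models by more than any power of $m$.
\end{remark}

\section{A divergent example}\label{sec:ex}

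An exit need not prevent convergence. We now construct an instance in which divergence has the same exponent as exit.

Let $d=2$ and $\bar x=(1,1)/\sqrt2$, and let $\Omega$ be the disc with center $2\bar x/3$ and radius $1/3$. Every point of $\overline\Omega$ has norm at most $1$ and coordinates in $[1/8,1]$. Let $|f|,|g|\le1$ be arbitrary and $\gamma=1$. For a large integer $M$, set
\[
Z=10\sqrt{\log M},\qquad \sigma(s)=(|s|-Z)_+^4,\qquad n_1=1,\qquad n_2=M^3,\qquad \eta=1/\tr G .
\]
The interior point is $x_0=2\bar x/5$. The boundary points are $x_1=\bar x$ and any distinct $x_2,\dots,x_{n_2}\in\partial\Omega$ of norm at most $1/2$. A batch consists of $x_0$ and $n_2$ boundary points drawn uniformly with replacement. None of these choices depends on $m$.

\begin{lemma}\label{lem:inst}
The instance satisfies Assumption \ref{ass}, and both Gram matrices of \cite{JW} are positive definite. For each $\varepsilon>0$, we have $2<\kappa\le2+\varepsilon$ if $M$ is large.
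\end{lemma}

With $u_i=r_i/\sqrt{m\mu_i}=\frac1m\sum_k\psi_i(z_k)-F_i/\sqrt m$, one step of SGD reads
\begin{equation}\label{eq:step}
z_k'=z_k-\sum_is_i\nabla\psi_i(z_k),\qquad s_i=\eta\mu_i\xi_iu_i,\qquad \mu_0\xi_0=\sum_{i\ge1}\mu_i\xi_i=1 .
\end{equation}
Let $\CC=\{u:|u_i|<M^{-4}|u_1|\text{ for all }i\ne1\}$. We use two batches. The boundary part of $\xi^\flat$ consists of $M$ copies of $x_1$ and $M^3-M$ copies of $x_2$, and that of $\xi^\sharp$ consists of $M^3$ copies of $x_1$. The first batch amplifies the residual while most neurons stay in place. The neurons with the largest initial values leave the linear regime earlier, and their influence must be controlled. The next two lemmas hold for large $M$, with probability tending to one over the initialization as $m\to\infty$.

\begin{lemma}\label{lem:ramp}
Suppose that at some time $u\in\CC$, $\eta|u_1|\le M$ and $\max_k|z_k-z_k(0)|\le1/M$. Apply $\xi^\flat$ as long as $\eta|u_1|\le M$. Each step keeps $u$ in $\CC$ and multiplies $|u_1|$ by a factor in $[M/2,2M]$. Throughout, with an absolute constant $C$,
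\begin{equation}\label{eq:env}
|z_k|\le\exp(CR_k^{1/10})\ \text{ for all }k,\qquad |z_k-z_k(0)|\le CM^{-1/2}\ \text{ if }R_k\le M^{1/8}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:blow}
Reset the clock to $0$ at the end of the procedure in Lemma \ref{lem:ramp}, and apply $\xi^\sharp$ once. Whatever batches follow, $\eta\min_i|u_i(t)|\ge M^{4.8^t}$ for all $t\ge1$.
\end{lemma}

\begin{theorem}\label{thm:div}
For every $\varepsilon>0$ and all sufficiently large $M$, the step size of this instance is mean-square stable, and SGD satisfies
\[
\P\big(L(t)\to\infty\big)=m^{-\kappa/2+o(1)}\qquad\text{with}\quad 2<\kappa\le2+\varepsilon .
\]
\end{theorem}

\begin{remark}
The instance meets all hypotheses of \cite[Theorem 3.1]{JW} for large $m$. Hence no theorem covering all mean-square stable step sizes can give convergence with probability $1-\delta$ at width $O(\delta^{-1+\varepsilon})$, whatever the dependence of its constant on the instance. Also $\E L(t)\to\infty$ here, so the restriction of the expectation to the event of no exit cannot be dropped.
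\end{remark}

\section{Concluding remarks and discussions}\label{sec:concl}

We have determined the power of $1/\delta$ in the width that keeps SGD and SGF near their initialization. Over all mean-square stable step sizes, the best possible power for the convergence of SGD is $\delta^{-1}$.

Three limitations remain. First, the results are asymptotic for a fixed instance. We do not quantify the $o(1)$ terms in terms of $n$ and the smallest eigenvalue of $G$, and the widths at which Theorem \ref{thm:div} takes effect are far beyond practical ones. Second, Theorems \ref{thm:sgd} and \ref{thm:sgf} cover standard activations such as $\tanh$, but divergence is proved only for a sum of two shifted rectified powers. Third, for SGF we prove exits and loss spikes. Whether the flow can fail to converge with polynomially small probability is open.

\appendix

\section{Proofs for section \ref{sec:pre}}

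\subsection{Proof of Lemma \ref{lem:tail}}
Fix $\kappa<p_1<p_2<p$. There are arbitrarily large powers of two $U$ for which some integer $T$ satisfies
\[
q:=\P(U\le\|\Pi_T\|<2U)\ge U^{-p_2}.
\]
Otherwise, summing over dyadic ranges would bound $\E\|\Pi_T\|^{p_1}$ uniformly in $T$, contradicting $\Lambda(p_1)>0$. Fix such a pair with $U^2>n$ and $4nU^{p_2}<(U/\sqrt n)^p$.

By \eqref{eq:sym}, $\Pi_T^\top$ has the law of $\Pi_T$. Hence the linear map
\[
\mathcal Q(X)=\E\big[\Pi_TX\Pi_T^\top\mathbf 1_{U\le\|\Pi_T\|<2U}\big]
\]
on $n\times n$ matrices is self-adjoint for the Frobenius inner product. Its norm is at least $\langle I,\mathcal Q(I)\rangle/n\ge qU^2/n$. Let $E_l$ be the event that each of the first $l$ blocks $\Pi_{iT,(i+1)T}$ has norm in $[U,2U)$. By independence, $\P(E_l)=q^l$ and $\mathcal Q^l(X)=\E[\Pi_{lT}X\Pi_{lT}^\top\mathbf 1_{E_l}]$. Therefore
\[
\E\big[\|\Pi_{lT}\|^2\mathbf 1_{E_l}\big]\ge\|\mathcal Q^l\|=\|\mathcal Q\|^l\ge q^l(U^2/n)^l .
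\]
Since $\|\Pi_{lT}\|^2\le(4U^2)^l$ on $E_l$, it follows that
\[
\P\big(\|\Pi_{lT}\|^2>\tfrac12(U^2/n)^l\big)\ge\tfrac12\Big(\frac q{4n}\Big)^l\ge\tfrac12(4nU^{p_2})^{-l}.
\]
Take the least $l$ with $(U^2/n)^l\ge2N^2$. By the choice of $U$, the right side is at least $cN^{-p'}$ for some $p'<p$.

\subsection{Proof of Lemma \ref{lem:init}}
By the central limit theorem, $r(\theta_0)$ converges in law to a Gaussian vector with covariance $G_a\succ0$. This gives the third bound in \eqref{eq:init}. The other three follow from the Gaussian tail bound, the law of large numbers and Chebyshev's inequality, respectively.

Let $\mathcal B_m\subset\R^n$ be the deterministic set of values of $y_0$ for which \eqref{eq:initlin} fails. Let $X$ be the matrix whose columns are $n$ independent copies $y^{(i)}$ of $y_0$. Its limit in law is almost surely invertible, so $\|X^{-1}\|\le\log m$ with probability tending to one. In that case $\|\Pi_j\|\le\sqrt n\log m\,\max_i|\Pi_jy^{(i)}|$. If all columns also belonged to $\mathcal B_m$, we would have
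\[
\P\big(\sup_j\|\Pi_j\|>4\sqrt n\,m^\alpha\log m\big)\le nm^{-p\alpha}.
\]
For large $m$ this contradicts Lemma \ref{lem:tail}, applied with an exponent in $(\kappa,p)$. So the $n$th power of the probability that $y_0\in\mathcal B_m$ tends to zero.

\section{Proofs for section \ref{sec:sgd}}

Below, $\Psi_k$ denotes a quantity $CR_k^\ell$, where $C$ and $\ell$ may change from line to line. By \eqref{eq:init}, $\frac1m\sum_k\Psi_k\le C$ and $\max_k\Psi_k\le m^{o(1)}$.

\subsection{Proof of Lemma \ref{lem:local}}
The local Lipschitz constants of $\psi_i$ and $\nabla\psi_i$ grow polynomially. So if $|z_k-z_k(0)|\le\rho\Psi_k$ for all $k$, then
\begin{equation}\label{eq:near}
|r(\theta)|\le\log m+\frac\rho{\sqrt m}\sum_k\Psi_k\le C\rho\sqrt m,\qquad \|D(\theta)-D(\theta_0)\|^2\le\frac{\rho^2}m\sum_k\Psi_k\le C\rho^2 .
\end{equation}
This proves the first claim. For $t<S_\rho$ we also have
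\begin{equation}\label{eq:move}
|z_k(t+1)-z_k(t)|\le\Psi_k|y_t|/\sqrt m\le\rho\Psi_k .
\end{equation}
Thus \eqref{eq:near} holds on the whole segment from $\theta_t$ to $\theta_{t+1}$. If $\bar D$ is the average of $D$ over this segment, then $r(\theta_{t+1})=r(\theta_t)-\eta\bar D^\top D(\theta_t)\Xi_tr(\theta_t)$ and $\|\bar D^\top D(\theta_t)-G\|\le C\rho$. Hence
\begin{equation}\label{eq:onestep}
|y_{t+1}-A_ty_t|\le C\rho|y_t|,\qquad t<S_\rho .
\end{equation}
The matrices $A_t$ are bounded, so iterating \eqref{eq:onestep} at most $T$ times proves the second claim.

\subsection{Proof of Lemma \ref{lem:upper}}
Since $\Lambda(p)<0$, we have $\E\|\Pi_j\|^p\le Ce^{-cj}$. Choose $T$ with $2^p\E\|\Pi_T\|^p\le\frac14$, and then $\rho(p)\le1$ with $2^pC_{p,T}\rho(p)^p\le\frac14$. As $\Pi_{j,j+T}$ is independent of $\FF_j$, Lemma \ref{lem:local} gives
\[
\E\big[|y_{j+T}|^p\mathbf 1_{j+T<S_\rho}\mid\FF_j\big]\le\tfrac12|y_j|^p\mathbf 1_{j<S_\rho}.
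\]
Iterate this along multiples of $T$, and use Lemma \ref{lem:local} and \eqref{eq:sym} between them. This bounds $\E X_j^p$. To bound $\E Y^p$, sum using Minkowski's inequality if $p\ge1$, and the subadditivity of $s\mapsto s^p$ if $p<1$.

Next let $\epsilon_i=(y_{i+1}-\Pi_{i,i+1}y_i)\mathbf 1_{i+1<S_\rho}$. For $j<S_\rho$,
\[
y_j-\Pi_jy_0=\sum_{i<j}\Pi_{i+1,j}\,\epsilon_i .
\]
The two factors in each term are independent, and $\E|\epsilon_i|^p\le C\rho^pe^{-ci}|y_0|^p$ by Lemma \ref{lem:local}. So $\E|\Pi_{i+1,j}\epsilon_i|^p\le C\rho^pe^{-cj}|y_0|^p$. Summing in the same way over all pairs $i<j$ completes the proof of \eqref{eq:decay}.

By \eqref{eq:move}, $S_\rho<\infty$ implies $\rho\le m^{o(1)}Y/\sqrt m$. Markov's inequality and $|y_0|\le C\log m$ give \eqref{eq:exit}.

\subsection{Proof of Lemma \ref{lem:amp}}
We first show that for some constant $C_0$, almost surely,
\begin{equation}\label{eq:split}
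\|(I-P)\Pi_j\|\le C_0\qquad\text{for all }j.
\end{equation}
If $y\in V_0$, then $\sup_j|\Pi_{1,j+1}\Pi_1y|$ is essentially bounded. By independence and Fubini's theorem, $\Pi_1y\in V_0$ almost surely. Thus $\Pi_1$ preserves $V_0$, and by \eqref{eq:sym} so does $\Pi_1^\top$. Hence every $\Pi_j$ commutes with $P$. Applying the definition of $V_0$ to a basis of $V_0$ now gives \eqref{eq:split}.

Let $\rho=m^{-\beta}$, so that $\rho\ge m^{-1/4}$ and $\rho\sqrt m=m^{\alpha+2\beta}$. Take $p<\kappa<p'$ so close to $\kappa$ that $p(\alpha+\beta)>p'\alpha$. By Lemma \ref{lem:upper} and Markov's inequality, each of the events
\[
\{S_\rho<\infty\},\qquad\Big\{\sup_{j<S_\rho}|y_j-\Pi_jy_0|>m^\alpha\Big\}
\]
has probability at most $m^{-p(\alpha+\beta)+o(1)}$. By \eqref{eq:initlin}, with probability at least $\frac12m^{-p'\alpha}$ neither occurs and some $j$ has $|\Pi_jy_0|>4m^\alpha$. For this $j$, we have $|y_j|\ge3m^\alpha$ and $|(I-P)y_j|\le m^\alpha+C_0|y_0|\le|y_j|/2$, so $y_j\in\KK$. Finally let $p'\downarrow\kappa$.

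\subsection{Proof of Lemma \ref{lem:double}}
A unit vector $y\in\KK$ is not in $V_0$, so $\P(|\Pi_iy|>2C_0+3)>0$ for some $i\ge1$. This probability is lower semicontinuous in $y$. By compactness there are $T$ and $q>0$ such that, for every unit $y\in\KK$, it is at least $2q$ for some $i\le T$. Choose $\rho_0<1$ with $C_{1,T}\rho_0\le q$, and take the index $i$ belonging to $y_j/|y_j|$. By Lemma \ref{lem:local} and Markov's inequality, with conditional probability at least $q$ either $S_\rho\le j+T$, or
\[
|\Pi_{j,j+i}y_j|>(2C_0+3)|y_j|\quad\text{and}\quad|y_{j+i}-\Pi_{j,j+i}y_j|\le|y_j| .
\]
In the second case $|y_{j+i}|\ge2(C_0+1)|y_j|$, while $|(I-P)y_{j+i}|\le(C_0+1)|y_j|$ by \eqref{eq:split}. So $y_{j+i}\in\KK$.

\subsection{Proof of Theorem \ref{thm:sgd}}
Fix $p<\kappa$ and apply Lemma \ref{lem:upper} with $\rho=\min(\rho_m,\rho(p))$. Then
\begin{gather*}
\P(S_{\rho_m}<\infty)\le\P(S_\rho<\infty)\le m^{-p/2+o(1)},\\
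\P\big(\sup_tL(t)\ge m^{2\alpha}\big)\le\P(S_\rho<\infty)+\P(Y\ge cm^\alpha)\le m^{-p\alpha+o(1)}.
\end{gather*}
By \eqref{eq:decay}, $\sum_je^{cj/2}X_j^p<\infty$ almost surely, so the loss decays exponentially on $\{S_\rho=\infty\}$. Letting $p\uparrow\kappa$ proves all upper bounds, and settles the case $\kappa=\infty$.

Let $\kappa<\infty$. The lower bound for $\sup_tL(t)$ follows from Lemma \ref{lem:amp} with exponents decreasing to $\alpha$. For the exit probability, stop at the first $j$ with the properties in Lemma \ref{lem:amp}, and apply Lemma \ref{lem:double} repeatedly with radius $\rho_m\ge m^{-\beta}$. Since $|y_t|\le C\sqrt m$ before $S_{\rho_m}$, at most $(\frac12-\alpha)\log_2m+C$ consecutive successes force an exit. Thus
\[
\P(S_{\rho_m}<\infty)\ge m^{-\kappa\alpha-o(1)}\,q^{(1/2-\alpha)\log_2m+C}.
\]
The constant $q$ does not depend on $\alpha$, so letting $\alpha\uparrow\frac12$ finishes the proof.

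\subsection{Proof of Lemma \ref{lem:kappa}}
The upper bound in \eqref{eq:sandwich} follows by conditioning successively in $\E|\Pi_jy|^p$ and summing over a basis. For the lower bound fix a unit vector $y$, and put
\[
h=\E|y^\top Ay|^p,\qquad\omega_t=|y^\top A_ty|^{p-1}\operatorname{sgn}(y^\top A_ty).
\]
The matrix $\E[\omega_0A_0]$ is symmetric and has norm at least $h$. By independence and H\"older's inequality,
\[
h^j\le\|(\E[\omega_0A_0])^j\|=\|\E[\omega_0\cdots\omega_{j-1}\Pi_j]\|\le(\E\|\Pi_j\|^p)^{1/p}h^{j(1-1/p)} .
\]
So $\E\|\Pi_j\|^p\ge h^j$.

If $\eta>\eta_*$, some unit vector $y$ has $|y^\top Ay|>1$ with positive probability, and then $\Lambda(p)>0$ for large $p$. If $\eta<\eta_*$, then $\|A\|\le1$ and $H^2\preceq(2/\eta_*)H$, so $\E A^2\preceq I-2\eta(1-\eta/\eta_*)G\prec I$. Hence $\Lambda(p)<0$ for all $p\ge2$. Finally,
\[
\E A^2=I-\eta G^{1/2}\big(2I-\eta\E[\Xi G\Xi]\big)G^{1/2},\qquad \|\E[\Xi G\Xi]\|\le\tr\E[\Xi G\Xi]=\sum_iG_{ii}\E\xi_i^2,
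\]
which gives the last claim.

\section{Proofs for section \ref{sec:sgf}}

\subsection{Proof of Lemma \ref{lem:sgf}}
The first two parts of \eqref{eq:sym} are standard for linear equations with constant coefficients. The Euler approximations of $\Pi_1$ converge in $L^2$ and are products of i.i.d.\ symmetric matrices. This gives the third part.

Let $t<S_\rho$, so that \eqref{eq:near} holds. The Hessian of $r_i$ is block diagonal, with $k$th block of norm at most $\Psi_k/\sqrt m$. The $k$th block of $D\Gamma_lr$ has norm at most $\Psi_k|r|/\sqrt m$. So the second-order term in It\^o's formula for $r_i(\theta_t)$ is bounded by $C|r|^2/\sqrt m\le C\rho|r|$. Together with $\|D^\top D-G\|\le C\rho$, this gives
\[
\d y=(-Gy+\epsilon_0)\d t+\sum_l(\sqrt\eta B_ly+\epsilon_l)\d W^l,\qquad|\epsilon_0|,|\epsilon_l|\le C\rho|y| .
\]
For $p\ge2$, apply the Burkholder--Davis--Gundy and Gronwall inequalities on $[j,(j+T)\wedge S_\rho]$. Applied to $y$, they bound the conditional $p$th moment of $\sup|y_t|$ by $C_{p,T}|y_j|^p$. Applied to $y_t-\Pi_{j,t}y_j$, which solves \eqref{eq:linsde} with forcing terms $\epsilon_0,\epsilon_l$ and zero initial value, they give Lemma \ref{lem:local}. Jensen's inequality covers $p<2$.

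The proofs of Lemmas \ref{lem:upper}--\ref{lem:double} used only Lemma \ref{lem:init}, Lemma \ref{lem:local} and the properties of $\Pi$, except in the derivation of \eqref{eq:exit}. To prove that bound, fix $\varepsilon>0$ and consider the event $\{Y\le\rho m^{1/2-\varepsilon}\}$. Since $\int_0^{S_\rho}|y|\d t\le Y$ and $\int_0^{S_\rho}|y|^2\d t\le Y^2$, on this event each coordinate of $\theta_{t\wedge S_\rho}$ has total drift at most $\rho m^{-\varepsilon+o(1)}$ and quadratic variation at most $\rho^2m^{-2\varepsilon+o(1)}$. A continuous local martingale $N$ with $N_0=0$ satisfies
\[
\P\big(\sup_t|N_t|\ge s,\ \langle N\rangle_\infty\le h\big)\le2e^{-s^2/(2h)}.
\]
Take $s=\rho/(2\sqrt{d+2})$ and sum over the $m(d+2)$ coordinates. For large $m$ this gives $\P(S_\rho<\infty)\le\P(Y>\rho m^{1/2-\varepsilon})+e^{-m^\varepsilon}$. Markov's inequality yields \eqref{eq:exit}, since $\varepsilon$ is arbitrary.

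\subsection{Proof of Theorem \ref{thm:sgf}}
By Lemma \ref{lem:sgf}, the proof of Theorem \ref{thm:sgd} applies unchanged. It remains to bound $\kappa$. For a unit vector $\hat y$ and $r=G^{1/2}\hat y$, we have $\hat y^\top G\hat y=|r|^2$ and
\[
\chi(\hat y):=\sum_l(\hat y^\top B_l\hat y)^2=\operatorname{Var}\Big(\sum_i\xi_ir_i^2\Big),\qquad \sum_l|B_l\hat y|^2=r^\top(\operatorname{Cov}(\xi)\circ G)r\le\nu\,\hat y^\top G\hat y .
\]
So $\kappa_0$ is the minimum of $2\hat y^\top G\hat y/\chi(\hat y)$. For $p\ge2$ and $\hat y=y/|y|$, the generator of \eqref{eq:linsde} maps $|y|^p$ to
\[
p|y|^p\Big[-\hat y^\top G\hat y+\frac\eta2\sum_l|B_l\hat y|^2+\frac{(p-2)\eta}2\chi(\hat y)\Big]\le-p|y|^p\,\hat y^\top G\hat y\Big[1-\frac{\eta\nu}2-\frac{(p-2)\eta}{\kappa_0}\Big].
\]
Hence $\Lambda(p)<0$ whenever the last bracket is positive. This is the lower bound on $\kappa$.

For the upper bound let $\hat y$ attain $\kappa_0$, let $p>1$, and put $h_l=(p-1)\sqrt\eta\,\hat y^\top B_l\hat y$ and $\omega_t=\exp(h\cdot W_t-|h|^2t/2)$. By Girsanov's theorem,
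\[
\E[\omega_t\Pi_t]=\exp\Big(t\Big(-G+\sqrt\eta\sum_lh_lB_l\Big)\Big).
\]
The exponent is symmetric, so the norm of this matrix is at least $\exp(t(-\hat y^\top G\hat y+(p-1)\eta\chi(\hat y)))$. The norm of $\omega_t$ in $L^{p/(p-1)}$ is $\exp(t(p-1)\eta\chi(\hat y)/2)$. H\"older's inequality gives
\[
\frac{\Lambda(p)}p\ge-\hat y^\top G\hat y+\frac{(p-1)\eta}2\chi(\hat y),
\]
which is positive for $p>1+\kappa_0/\eta$.

\section{Proofs for section \ref{sec:ex}}

Until the proof of Theorem \ref{thm:div}, the constants $c,C$ are absolute, $o(1)$ refers to $M\to\infty$, and $m$ is large depending on $M$.

\subsection{Preliminary estimates}
With $q_i=(|v\cdot\wt x_i|-Z)_+\le2|v|$, we have $\varphi_0=12|w|^2q_0^2$ and $\varphi_i=q_i^4$ for $i\ge1$. Differentiating gives
\begin{equation}\label{eq:poly}
0\le\varphi_i\le C|v|^4,\qquad|\nabla\varphi_i|\le C|v|\sqrt{\varphi_i},\qquad|\nabla\psi_i|\le C|z|^4,
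\end{equation}
and $\nabla\psi_i$ is $CR^3$-Lipschitz on $\{|z|\le R\}$. Let $v^*=\frac{Z+6}2\wt x_1$, and define the sets of neurons
\[
\mathcal A=\{k:|v_k(0)|\ge Z/\sqrt2\},\quad\mathcal A'=\{k:|v_k(0)|\ge2Z/\sqrt5-1\},\quad\mathcal G=\{k:|v_k(0)-v^*|\le1\}.
\]
Since $|\wt x_i|\le\sqrt2$, neurons outside $\mathcal A$ contribute nothing and never move. For $i\ne1$ we have $|\wt x_i|\le\sqrt5/2$, so $\psi_i$ and $\nabla\psi_i$ vanish when $|v|\le2Z/\sqrt5$. Note that $e^{-Z^2/4}=M^{-25}$, $e^{-2Z^2/5}=M^{-40}$ and $e^{CZ}=M^{o(1)}$. Integrating the Gaussian density in $\R^3$ and using the law of large numbers, we may assume
\begin{equation}\label{eq:count}
\frac1m\sum_{k\in\mathcal A}e^{R_k}\le M^{-25+o(1)},\qquad\frac1m\sum_{k\in\mathcal A'}e^{R_k}\le M^{-40+o(1)},\qquad\frac{|\mathcal G|}m\ge M^{-25-o(1)} .
\end{equation}
Let $K_{ij}=G_{ij}/\sqrt{\mu_i\mu_j}$, the mean of $\nabla\psi_i\cdot\nabla\psi_j$ at initialization. The same integrals give $K_{11}=M^{-25+o(1)}$, and $|K_{ij}|\le M^{-40+o(1)}$ for all other entries. Hence $\tr G=(1+o(1))M^{-3}K_{11}$, and
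\begin{equation}\label{eq:K}
\eta=M^{28+o(1)},\qquad\eta K_{11}=(1+o(1))M^3,\qquad\eta|K_{ij}|\le M^{-11}\quad\text{for }(i,j)\ne(1,1).
\end{equation}

We also need two cones in $\R^3$:
\[
\WW_0=\{v\in[0,\infty)^3:b\le4(w_1+w_2)\},\qquad\WW=\{v:|v|\le10|w|,\ \min(w_1,w_2,b)\ge-|v|/2000\}.
\]
The cone $\WW_0$ is convex and contains every $\wt x_i$. On it $|v|\le6|w|$, so $\WW$ contains every vector within distance $c|v|$ of some $v\in\WW_0$. We claim that
\begin{equation}\label{eq:cone}
v\in\WW,\ |v|\ge20Z\quad\Longrightarrow\quad\varphi_i(v)\ge c|v|^4,\quad|\nabla\varphi_i(v)|\ge c|v|^3,\quad\nabla\varphi_i(v)\in\WW_0\quad\text{for all }i.
\end{equation}
Indeed, the coordinates of $\wt x_i$ lie in $[1/8,1]$, so $v\cdot\wt x_i\ge|v|/10$ and $q_i\ge|v|/20$. For $i\ge1$ the claim follows from $\nabla\varphi_i=4q_i^3\wt x_i$. For $i=0$,
\[
\nabla\varphi_0=24q_0\big(|w|^2\wt x_0+q_0(w,0)\big).
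\]
The last coordinate of the bracket is $|w|^2$. Each of the other two is at least $0.28|w|^2-|v|^2/1000\ge|w|^2/8$. This proves \eqref{eq:cone}.

\subsection{Proof of Lemma \ref{lem:inst}}
The function $\varphi_i$ is locally polynomial off the planes $v\cdot\wt x_i=\pm Z$, and is not smooth at points of these planes with $w\ne0$. Different $i$ give different planes, so the $\varphi_i$ are linearly independent. They all vanish at $0$, so their gradients are independent too. Since the Gaussian measure has full support, both Gram matrices are positive definite.

We have $\xi_0=1$ and $\E\xi_i^2=2-1/n_2$ for $i\ge1$. As $\eta\tr G=1$, Lemma \ref{lem:kappa} gives $\kappa>2$. Let $h_i$ be the columns of $G^{1/2}$ and $y=h_1/|h_1|$. Then
\[
y^\top Ay=1-\eta G_{11}\xi_1-\eta\sum_{i\ne1}\xi_i(y\cdot h_i)^2 .
\]
Here $\eta G_{11}\to1$, and the term subtracted last is nonnegative with mean at most $1-\eta G_{11}\to0$. So $y^\top Ay$ converges in law to $1-X$, where $X$ is Poisson with mean one. As $X$ is integer valued and unbounded, $\E|1-X|^{2+\varepsilon}>\E|1-X|^2=1$. Fatou's lemma and \eqref{eq:sandwich} give $\Lambda(2+\varepsilon)>0$ for large $M$.

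\subsection{Proof of Lemma \ref{lem:ramp}}
Write $\bar s=\sum_i|s_i|$. We argue by induction. Suppose that the claims hold up to time $t$ and that $\eta|u_1(t)|\le M$. For the batch $\xi^\flat$ and $u\in\CC$ we have $\bar s\le2|s_1|=2\eta M^{-2}|u_1|$. Hence the steps of the procedure satisfy $\bar s_{t-l}\le(2/M)^{l+1}$ for $l\ge0$. By \eqref{eq:poly}, a step moves a neuron by at most $C\bar s|z|^4$.

Fix $k$, and let $l\ge0$ be least with $(2/M)^{l+1}R_k^3\le M^{-1/2}$. While $|z_k|\le2R_k$, the steps of the procedure taken at times up to $t-l$ move $z_k$ in total by at most
\[
C(2/M)^{l+1}R_k^4\le CM^{-1/2}R_k\le R_k/2 .
\]
So $|z_k|\le2R_k$ persists through these steps. If $R_k\le M^{1/8}$, then $l=0$ and the total movement is at most $CR_k^4/M\le CM^{-1/2}$. In general at most $l$ steps remain, and each at most raises $\max(2,|z_k|)$ to the fourth power. Thus $|z_k|\le(2R_k)^{4^l}$. If $l\ge1$, minimality gives $R_k^3>(\sqrt M/2)^l$, so $4^l\le R_k^{1/20}$ for large $M$. This proves \eqref{eq:env} up to time $t+1$, and by convexity also on the segment from $z_k(t)$ to $z_k(t+1)$.

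By \eqref{eq:step}, $u(t+1)=u(t)-\bar Ks$, where
\[
\bar K_{ij}=\frac1m\sum_{k\in\mathcal A}\int_0^1\nabla\psi_i\big((1-\tau)z_k(t)+\tau z_k(t+1)\big)\cdot\nabla\psi_j(z_k(t))\d\tau .
\]
By \eqref{eq:env}, a neuron with $R_k>M^{1/8}$ contributes a summand of size at most $e^{R_k/2}\le e^{-M^{1/8}/2}e^{R_k}$. By \eqref{eq:count}, these neurons together contribute at most $M^{-40}$, both to $\bar K_{ij}$ and to its value at initialization. The other neurons have moved by at most $CM^{-1/2}$. Their contribution to $\bar K_{11}$ has therefore changed by at most $CM^{-1/2}\frac1m\sum_{\mathcal A}R_k^7=o(K_{11})$. Among them, only those in $\mathcal A'$ contribute to the remaining entries, for a total of at most $M^{-40+o(1)}$. In view of \eqref{eq:init}, the matrix $\bar K$ thus satisfies the estimates \eqref{eq:K}. Consequently
\[
u_1(t+1)=-(1+o(1))Mu_1(t),\qquad|u_i(t+1)|\le(M^{-4}+2M^{-11})|u_1(t)|\quad(i\ne1),
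\]
which completes the induction.

\subsection{Proof of Lemma \ref{lem:blow}}
The numbers $R_k$ and the sets $\mathcal A,\mathcal G$ still refer to the original initialization. At time $0$ we have $M<|s_1|\le2M^2$ and $|s_0|\le1$, and the other $s_i$ vanish. With $h=\sum_is_i\varphi_i$, a step reads
\[
a'=a-h(v),\qquad v'=v-a\nabla h(v).
\]
Let $\bar z_k=\max(1,|z_k|)$ and $\ell_k=\min(|a_k|,|v_k|)$, and define $N_0=1$, $N_{t+1}=\bar s_tN_t^4$. We prove by induction on $t\ge0$ that
\begin{itemize}
\item[(a)] for $k\in\mathcal G$, we have $\ell_k(t+1)\ge c\bar s_t\ell_k(t)^4$, $v_k(t+1)\in\pm\WW$ and $|v_k(t+1)|\ge20Z$;
\item[(b)] all $u_i(t+1)$ have the same sign, and $\eta\min_i|u_i(t+1)|\ge\bar s_t^{\,4.8}$.
\end{itemize}
Every batch has $\bar s\ge\eta\min_i|u_i|$ by \eqref{eq:step}, so (b) implies the lemma.

Assume (a) and (b) for all earlier steps. Then $\bar s_t\ge M^{4.8^t}$. By the symmetry $(a,s)\mapsto(-a,-s)$, we may assume $s_1>0$ if $t=0$, and $s_i\ge0$ for all $i$ if $t\ge1$. Iterating $\bar z_k'\le C\bar s\bar z_k^4$ and the first inequality of (a), starting from \eqref{eq:env}, gives
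\begin{equation}\label{eq:sizes}
\bar z_k(t)\le N_t\exp(C4^tR_k^{1/10})\quad\text{for all }k,\qquad\ell_k(t)\ge N_t\exp(-C4^t)\quad\text{for }k\in\mathcal G.
\end{equation}
Since $4^{10/9}<4.8$, the factors $\exp(C4^tZ^{1/10})$, $\exp(C4^{10t/9})$ and $M^{o(1)}$ are all $\bar s_t^{\,o(1)}$, uniformly in $t$.

\emph{Neurons in $\mathcal G$.} These have $R_k\le Z$. We claim that
\begin{equation}\label{eq:kick}
h(v_k)\ge c\bar s_t\ell_k^4,\qquad|a_k\nabla h(v_k)|\ge c\bar s_t\ell_k^4,\qquad\nabla h(v_k)\in\pm\WW_0 .
\end{equation}
For $t\ge1$ this follows from \eqref{eq:cone}, because the $\varphi_i$ are even and $\WW_0$ is a convex cone in the positive orthant. For $t=0$, \eqref{eq:env} gives $|a_k|\in[\frac12,2]$ and $|v_k-v^*|\le2$. So $\ell_k\le2$, $q_1\in[3,9]$ and $|v_k|<2Z/\sqrt5$. Then $h=s_1q_1^4$ near $v_k$, and \eqref{eq:kick} follows.

By \eqref{eq:sizes}, $\bar s_t\ell_k^4/\bar z_k\ge\bar s_t^{\,1-o(1)}\ge\sqrt M$. Thus the increments in \eqref{eq:kick} exceed $\bar z_k$ by a factor of at least $c\sqrt M$. This proves (a), and shows $a_k'<0$. Using \eqref{eq:cone} once more, we obtain for every $i$
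\begin{equation}\label{eq:good}
\psi_i(z_k')\le-c\,\ell_k(t+1)^5\le-N_t^{20}\,\bar s_t^{\,5-o(1)},\qquad k\in\mathcal G.
\end{equation}

\emph{The other neurons cannot cancel this.} Write $h=h_+-h_-$ with $h_\pm=\sum_i(s_i)_\pm\varphi_i$. Since $\sum_i(s_i)_-\le1$, we have $h_-\le C\bar z_k^4$ and $|\nabla h_-|\le C\bar z_k^3$ at $v_k$. If $a_k'\le0$, then $\psi_i(z_k')\le0$. If $a_k'>0$, then both $a_k'$ and $h_+(v_k)$ are at most $|a_k|+h_-(v_k)\le C\bar z_k^4$. By \eqref{eq:poly} and the Cauchy--Schwarz inequality,
\[
|\nabla h_+(v_k)|\le C|v_k|\sqrt{\bar s_th_+(v_k)}\le C\sqrt{\bar s_t}\,\bar z_k^3,\qquad\text{hence}\qquad|v_k'|\le C\sqrt{\bar s_t}\,\bar z_k^4 .
\]
In both cases, \eqref{eq:sizes} and Young's inequality give
\begin{equation}\label{eq:bad}
\psi_i(z_k')\le C\bar s_t^{\,2}\bar z_k^{20}\le\bar s_t^{\,2}N_t^{20}\exp(C4^{10t/9})\,e^{R_k}.
\end{equation}

Sum \eqref{eq:good} over $\mathcal G$ and \eqref{eq:bad} over $\mathcal A\setminus\mathcal G$. By \eqref{eq:count} and \eqref{eq:K}, for $m\ge\eta^2$ and every $i$,
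\[
-\eta u_i(t+1)\ge M^3N_t^{20}\big(\bar s_t^{\,5-o(1)}-\bar s_t^{\,2+o(1)}\big)-1\ge\bar s_t^{\,4.8}.
\]
This is (b).

\subsection{Proof of Theorem \ref{thm:div}}
Fix $M$ so large that Lemmas \ref{lem:inst}--\ref{lem:blow} hold. Constants may now depend on $M$, and $o(1)$ again refers to $m\to\infty$. The upper bound is contained in Theorem \ref{thm:sgd}. For the lower bound, we must steer the residual from $\KK$ into $\CC$. The vectors $u$ and $y/\sqrt m$ are related by a fixed invertible matrix, so we may regard $\CC$ as an open cone of vectors $y$.

In the variable $u$, the map \eqref{eq:lin} is $u\mapsto u-Ks$. An eigenvector with eigenvalue $1-\lambda<-1$ satisfies $\lambda u=Ks$. By \eqref{eq:step} and \eqref{eq:K}, it has $|u_i|\le M^{-11}\max_l|u_l|$ for $i\ne1$, so it lies in $\CC$.

Let $y\in\KK$. Since $y\notin V_0$, there is a finite sequence of batches whose last step increases the norm under \eqref{eq:lin}. The matrix $A\preceq I$ of that step is symmetric, so the vector it acts on has a component in an eigenspace with eigenvalue below $-1$. Repeating this batch makes the norm tend to infinity, and the direction tend, up to sign, to an eigenvector in $\CC$. Thus some finite product of batch matrices maps $y$ to a longer vector in $\CC$. These conditions are open. By compactness, finitely many products suffice for all unit vectors in $\KK$, with a uniform margin.

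Now stop at the first $j$ with the properties in Lemma \ref{lem:amp}, and apply the batches of the product assigned to $y_j/|y_j|$. We have $|y_j|\le Cm^{1/2-\beta}$. By \eqref{eq:move} and \eqref{eq:onestep} with $\rho=m^{-\beta/2}$, these boundedly many steps move each neuron by at most $m^{-\beta+o(1)}$, and follow the linear product up to an error $o(|y_j|)$. For large $m$, the resulting state satisfies the hypotheses of Lemma \ref{lem:ramp}, with $|u_1|\ge cm^{\alpha-1/2}$.

The procedure in that lemma then takes at most $(\frac12-\alpha)\log_2m+C$ steps, and one more batch forces $L(t)\to\infty$ by Lemma \ref{lem:blow}. Each prescribed batch has conditional probability at least $n_2^{-n_2}$. Therefore
\[
\P(L(t)\to\infty)\ge m^{-\kappa\alpha-(1/2-\alpha)\,n_2\log_2n_2-o(1)} .
\]
Letting $\alpha\uparrow\frac12$ completes the proof.

\end{document}
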